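# Energy and Feedback Rounds in Distributed Sensing with Uniform Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly distributed scalar sample is observed in uniform noise by $M$ sensors, at a fixed correlation $0<\rho<1$. The sensors share a Gaussian multiple-access channel with unlimited bandwidth and noiseless feedback, under a constraint $\mathcal E$ on their expected total energy. We determine how the distortion depends on the number $r$ of transmission rounds. For fixed $r$ and independent unknown uniform phases, the optimal distortion is of order $M^{-2}+(1+\mathcal E)^{-2r}$. With aligned phases it is of order $M^{-2}+(1+M\mathcal E)^{-2+2^{1-r}}$. For large $M$, the energy needed to come within a fixed factor $\lambda>1$ of the centralized distortion is of order $r(M^{1/r}-1)$ for phases that are i.i.d. in time, and $M^{1/(2^r-1)}$ for aligned phases, uniformly in $r$. Unknown static phases can be learned through feedback. This saves at most a constant factor when $r\le\frac15\ln M$, but reduces the energy to order $\sqrt{\ln M}$ when rounds are unlimited.

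## I. Introduction

This paper concerns the one-hop sensor network of Ünsal and Knopp [1], in which many sensors measure one sporadic sample and report it over an asynchronous wideband channel with feedback. For uniform sources, [1] gives a low-latency protocol modelled on that of Yamamoto and Itoh [2]. Its distortion falls exponentially in the aggregate energy, provided that the observation noise is itself exponentially small. The cut-set bound of [1] also permits exponential decay, and it does not depend on how often the feedback link is used.

We keep the observation noise fixed and ask what low latency costs. Because the noise is uniform, a receiver holding all the observations would attain a distortion of order $M^{-2}$ from just two of them, the smallest and the largest. No sensor knows whether it holds one of these two. How much energy does the network need to match this receiver in $r$ rounds?

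The main results are, first, lower bounds on the distortion of arbitrary $r$-round protocols. On the asynchronous channel the bound has the form of the finite-bandwidth bound of [1], with the number of rounds in place of the number of channel dimensions. Secondly, a protocol in which a sensor transmits only if it contradicts the current estimate attains the bounds up to constants. Finally, for fixed $\rho$ and large $M$, we obtain the order of the energy needed to come within any fixed factor $\lambda>1$ of the centralized distortion:

| Phases | $r=1$ | $r=2$ | $r=3$ | General $r$ | Unlimited $r$ |
|---|---|---|---|---|---|
| Unknown, i.i.d. in time | $M$ | $M^{1/2}$ | $M^{1/3}$ | $r(M^{1/r}-1)$ | $\ln M$ |
| Unknown, static | $M$ | $M^{1/2}$ | $M^{1/3}$ | $rM^{1/r}$ if $r\le\frac15\ln M$ | $\sqrt{\ln M}$ |
| Aligned | $M$ | $M^{1/3}$ | $M^{1/7}$ | $M^{1/(2^r-1)}$ | $1$ |

Regarding bounded observation noise, Vempaty and Varshney [3] and Seo and Varshney [4] study the non-regular CEO problem and report a squared error decaying as the inverse square of the sum rate. They treat long source blocks and noiseless links without feedback. Duchi et al. [5, Prop. 3] show that polylogarithmically many bits suffice for the uniform location family under unrestricted noiseless interaction. Rate–delay trade-offs for finding a maximum over noiseless links appear in [6]. On the Gaussian multiple-access channel, the bounds of Lee, Barnes and Özgür [7] require a sub-Gaussian score and so exclude uniform noise. We know of no earlier round-dependent converse for the present model.

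Our protocol combines type-based multiple access [8] with the idea of reporting only violated constraints, familiar from Clarkson's algorithm [9]. The exponent $1/(2^r-1)$ also occurs in finding a maximum by parallel comparisons [10], [11].

Section II describes the model, Section III gives the lower bounds, and Section IV presents the protocol. Section V adapts it to approach the centralized distortion, and Section VI concludes. The longer derivations are in the Appendix.

## II. Model description

As in [1], sensor $j\in\{1,\dots,M\}$ observes $\rho U+\sqrt{1-\rho^2}\,U_j'$, where $U,U_1',\dots,U_M'$ are independent and uniform on $(-\sqrt3,\sqrt3)$. We take the source to be scalar. After an affine change of variable, the observations are

$$V_j=\theta+W_j,\qquad \theta\sim\mathcal U[0,A],\quad W_j\sim\mathcal U[0,1),\quad A=\frac{\rho}{\sqrt{1-\rho^2}},$$

and the distortion is $D=\mathbb E(U-\hat U)^2=12A^{-2}\,\mathbb E(\theta-\hat\theta)^2$.

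A *round* is a block of arbitrarily many channel uses during which there is no feedback. The protocol of [1], with a data, a control and a retransmission block, has three rounds in this count. The output in round $i$ is

$$Y_i=\sum_{j=1}^M h_{ij}X_{ij}+Z_i,\qquad Z_i\sim\mathcal{CN}(0,\mathbf I),$$

where the vector $h_{ij}$ has entries of modulus one and multiplies $X_{ij}$ entrywise. The input $X_{ij}$ is any function of $V_j$, the past outputs $Y^{i-1}$ and a random seed $\omega$ known to all terminals. Sources, phases, noise and seed are independent. Energy is measured in units of $N_0$ and constrained by

$$\sum_{i=1}^r\sum_{j=1}^M\mathbb E\|X_{ij}\|^2\le\mathcal E .$$

Let $h_j$ be the whole phase sequence of sensor $j$. The channel is *non-coherent* if $h_1,\dots,h_M$ are independent and unknown, and every entry is uniform on the unit circle. Their dependence in time is arbitrary. Two special cases are the *asynchronous* channel of [1], where all entries are independent, and the *static* channel, where each $h_j$ is constant. The channel is *coherent* if all entries equal one.

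We write $D_r(M,\mathcal E)$ for the infimum of $D$ over $r$-round protocols. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We have not optimized them.

Given all the observations, $\theta$ is uniform on $(\max_jV_j-1,\min_jV_j]\cap[0,A]$. For $M\ge2$ the first interval has length $\Lambda\sim\mathrm{Beta}(2,M-1)$, independent of $\theta$. Given $\Lambda$, it is truncated with probability at most $2\Lambda/A$. The centralized error for $\theta$ is therefore $\mathbb E\Lambda^2/12+O(M^{-3})\sim1/(2M^2)$. Hence the centralized distortion $D_c(M)$ satisfies

$$D_c(M)\sim\frac{6(1-\rho^2)}{\rho^2M^2},\qquad D_r(M,\mathcal E)\ge D_c(M)\ge cM^{-2}.\tag{1}$$

## III. Estimation of $U$ in $r$ rounds

### A. Reduction to one bit per sensor

Divide $[0,A]$ into $\lceil A\rceil$ intervals of length $\ell=A/\lceil A\rceil\le1$, and let $J_0=(u,u+\ell]$ be the one containing $\theta$. Let $t_j$ be the point of $V_j+\mathbb Z$ in $(u,u+1]$. We reveal $G=(J_0,t_1,\dots,t_M,\omega)$ to every terminal.

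The residues $V_j \bmod 1$ are jointly independent of $\theta$, which is the fact behind dithering and multishift coupling [12]. Thus, given $G$, the parameter $\theta$ is uniform on $J_0$, and

$$V_j=t_j+\beta_j(\theta),\qquad \beta_j(\theta)=\mathbf 1\{\theta>t_j\}.$$

Each sensor now holds one bit, which is monotone in $\theta$. Given $(G,Y^{i-1})$, it chooses between two known signals $x_{ij}(0)$ and $x_{ij}(1)$. We put

$$b_{ij}=\|x_{ij}(0)\|^2+\|x_{ij}(1)\|^2,$$

and call a sensor *undecided* on an interval if its bit is not constant there. We also record that

$$\ell^2/A^2=\lceil A\rceil^{-2}\ge(1-\rho^2)/2.\tag{2}$$

### B. Bound for non-coherent channels

**Theorem 1.** *On every non-coherent channel, for all $0<\rho<1$, $M,r\ge1$ and $\mathcal E\ge0$,*

$$D_r(M,\mathcal E)\ge\frac{3(1-\rho^2)}{\pi e}\left(49+\frac{261\,\mathcal E}{r}\right)^{-2r}.\tag{3}$$

*On the asynchronous channel, in addition,*

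$$D_r(M,\mathcal E)\ge\frac{3(1-\rho^2)}{\pi e}\left(1+\frac{310\,\mathcal E}{r}\right)^{-2r}.\tag{4}$$

The derivation is in Appendix I. For comparison, the bound of [1] for the cut separating all sensors from the receiver is $\frac6{\pi e}(1+\mathcal E/N)^{-2N}$, where $N$ is the number of channel dimensions. It tends to $\frac6{\pi e}e^{-2\mathcal E}$ as $N\to\infty$.

Theorem 1 shows that, below the scale $1-\rho^2$ of a single observation, a round of unlimited bandwidth behaves like one complex dimension with a constant factor more energy. In particular, with a bounded number of rounds, exponential decay in $\mathcal E$ requires exponentially small observation noise, as assumed for the protocol of [1].

### C. Bound for the coherent channel

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, on the coherent channel, for all $0<\rho<1$, $M,r\ge1$ and $\mathcal E\ge0$,*

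$$D_r(M,\mathcal E)\ge c_0(1-\rho^2)(1+M\mathcal E)^{-2+2^{1-r}}.\tag{5}$$

The derivation is in Appendix II. The two theorems differ because of the geometry of the received signal. As $\theta$ crosses the thresholds $t_j$, this signal traces a polygonal path. With fresh random phases its steps are orthogonal on average, so their squared lengths add. With aligned phases the lengths themselves can add.

## IV. Achievable scheme for a network with uniform sources

We first describe one round. It starts from a previous estimate $s$, fed back by the receiver. It uses $n$ sensors that have taken no part in earlier rounds, and an integer $k\ge1$ with $\nu=n/k\ge512$.

Let $s'$ be the point of the grid $\mathbb T=k^{-1}\mathbb Z\cap[0,\lceil A\rceil]$ nearest to $s$. Divide $[0,\lceil A\rceil+1)$ into bins of width $1/k$, and give each bin its own channel dimension. A sensor with $V_j\in[s',s'+1)$ agrees with the estimate and remains silent. Each of the others sends the amplitude $\sqrt a$ in the dimension of its bin, where

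$$\sqrt a=768\quad\text{(non-coherent)},\qquad \sqrt a=12/\nu\quad\text{(coherent)}.$$

The receiver *marks* every bin whose output exceeds $3$ in modulus. For $t\in\mathbb T$, let $O(t)$ be the set of bins in $[t,t+1)\setminus[s',s'+1)$. The new estimate $\hat\theta$ is a point $t$ for which $O(t)$ is closest to the marked set in Hamming distance.

**Lemma 1.** *On the coherent channel and on every non-coherent channel, this round gives $\mathbb E(\hat\theta-\theta)^4\le Ck^{-4}$. Its expected energy is at most $an(\mathbb E|s-\theta|+1/k)$.*

The proof is in Appendix III. The accuracy bound does not depend on $s$. A poor estimate only raises the energy of the next round, so errors do not propagate.

**Theorem 3.** *For all $M,r\ge1$ and $\mathcal E\ge0$, every non-coherent channel satisfies*

$$D_r(M,\mathcal E)\le C\left[M^{-2}+(1+c\,\mathcal E/r)^{-2r}\right],\tag{6}$$

*and the coherent channel satisfies*

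$$D_r(M,\mathcal E)\le C\left[M^{-2}+(1+M\mathcal E)^{-2+2^{1-r}}\right].\tag{7}$$

*Proof.* Choose positive numbers $\kappa_0<\dots<\kappa_r$ with $\kappa_0\le1$, and start from the estimate $0$. Run round $i$ with $k_i=\lfloor\kappa_i\rfloor$ if $\kappa_i\ge1$, and skip it otherwise. By Lemma 1, the mean squared error after round $i$ is at most $C\kappa_i^{-2}$, and the round costs at most $Ca_in_i/\kappa_{i-1}$.

For (6), take $q\ge2$ and

$$\kappa_i=q^{i-r}\min\{q^r,M/1024\},\qquad n_i=512k_i .$$

Then $\sum_in_i\le M$, the energy is at most $C_1rq$, and $D\le C(M^{-2}+q^{-2r})$. If $\mathcal E\ge2C_1r$, choose $q=\mathcal E/(C_1r)\ge1+\mathcal E/(2C_1r)$. Otherwise use $q=2$ and only $r'=\lfloor\mathcal E/(2C_1)\rfloor$ rounds, for which $2^{r'}\ge\frac12e^{c\mathcal E}\ge\frac12(1+c\,\mathcal E/r)^r$.

For (7), take $\Gamma\ge1$ with $\Gamma^{1-2^{-r}}\le M/1024$, and set

$$\kappa_i=4^{i-r}\Gamma^{1-2^{-i}},\qquad n_i=\lfloor2^{i-r-1}M\rfloor .$$

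Again $\sum_in_i\le M$, and $n_i\ge512k_i$ in every round that is run. Since $a_in_i=144k_i^2/n_i$ and $\kappa_i^2/\kappa_{i-1}=4^{i-r+1}\Gamma$, round $i$ costs at most $C2^{i-r}\Gamma/M$. The total energy is at most $C_2\Gamma/M$, and $D\le C\Gamma^{-2+2^{1-r}}$. Choose the largest admissible $\Gamma\le M\mathcal E/C_2$. If there is none, (7) follows from $D_r\le1$. ∎

Together with (1), these bounds match (4) and (5) up to constants that are independent of $M$, $r$ and $\mathcal E$.

## V. Adaptation for approaching the centralized distortion

A modified last round removes the constant factor in front of $M^{-2}$, by also locating the two extreme observations of a large group of sensors.

**Lemma 2.** *Fix $\lambda>1$. There are $\gamma,C_\lambda>0$, depending only on $\lambda$ and $\rho$, such that the following holds for all large $M$, on the coherent channel and on every non-coherent channel. Suppose that $\lfloor\gamma M\rfloor$ sensors have produced an estimate $s$ with $\mathbb E(s-\theta)^2\le\sigma^2$, where $\sigma\ge1/M$. Then one further round of energy at most $C_\lambda M\sigma$ attains $D\le\lambda D_c(M)$.*

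The proof is in Appendix IV. Define

$$\mathcal E_r^*(M)=\inf\{\mathcal E:D_r(M,\mathcal E)\le\lambda D_c(M)\}.$$

**Theorem 4.** *Fix $0<\rho<1$ and $\lambda>1$. The following hold for all $M\ge M_0(\rho,\lambda)$, with constants depending only on $\rho$ and $\lambda$.*

1. *On the asynchronous channel, $\mathcal E_r^*(M)\asymp r(M^{1/r}-1)$ for every $r\ge1$.*
2. *On every non-coherent channel, $\mathcal E_r^*(M)\asymp rM^{1/r}$ for $1\le r\le\frac15\ln M$.*
3. *On the coherent channel, $\mathcal E_r^*(M)\asymp M^{1/(2^r-1)}$ for every $r\ge1$.*
4. *On the static channel, $\inf_r\mathcal E_r^*(M)\asymp\sqrt{\ln M}$.*

*Proof.* Part 4 is derived in Appendix V. For the upper bounds in parts 1–3, apply Theorem 3 to $\lfloor\gamma M\rfloor$ sensors and $r-1$ rounds, and then Lemma 2. When $r=1$, take $s=0$.

On a non-coherent channel, energy $Cr(M^{1/r}-1)$ gives $M\sigma\le CM^{1/r}$, and $M^{1/r}\le1+r(M^{1/r}-1)$. On the coherent channel, energy $\mathcal E_0=M^{1/(2^r-1)}$ gives $M\sigma\le C+CM(M\mathcal E_0)^{-1+2^{1-r}}\le C\mathcal E_0$.

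For the lower bounds, suppose $D_r(M,\mathcal E)\le\lambda D_c(M)$. In part 1, (1) and (4) give $310\,\mathcal E\ge r((cM)^{1/r}-1)$ for some $c<1$. Put $L=\ln M$ and $g=\ln(1/c)$. For $L\ge2g$,

$$r(M^{1/r}-1)=\int_0^Le^{x/r}dx\le(1+e^{g})\int_0^{L-g}e^{x/r}dx\le C\mathcal E .$$

In part 2, (3) gives $261\,\mathcal E\ge r((cM)^{1/r}-49)$. For $r\le\frac15\ln M$ and large $M$ we have $(cM)^{1/r}\ge98$, so $\mathcal E\ge c\,rM^{1/r}/522$.

In part 3, (5) gives $1+M\mathcal E\ge(cM)^{1+1/(2^r-1)}\ge c^2M^{1+1/(2^r-1)}$, which suffices for large $M$. ∎

On the asynchronous channel, energy $O(\ln M)$ therefore requires $\Omega(\ln M)$ rounds. On the coherent channel, $\lceil\log_2\ln M\rceil$ rounds already allow a bounded total energy. Part 4 shows that (4) cannot be extended to static phases, and that part 2 needs a restriction on $r$.

## VI. Conclusion

For a scalar source in fixed uniform observation noise, we have found the trade-off between energy, distortion and rounds on the asynchronous and coherent channels, up to constants. Phase alignment leaves the order of the energy needed for near-centralized accuracy unchanged in one round, but changes its exponent for every fixed $r\ge2$.

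We have not determined the sharp constants, or the trade-off for static phases between $\frac15\ln M$ rounds and unlimited rounds.

## VII. Appendix

Logarithms are natural, and $\mathsf D$ denotes relative entropy. We use the identity $\mathsf D(\mathcal{CN}(s,\mathbf I)\|\mathcal{CN}(0,\mathbf I))=\|s\|^2$, Pinsker's inequality, and the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathsf D(P\|Q)+\ln\mathbb E_Qe^f$.

We also use Pinelis's inequality [13, Thm. 3.5]. If $\xi_j$ are independent zero-mean vectors in a Hilbert space with $\sum_j\operatorname{ess\,sup}\|\xi_j\|^2\le B$, then $\Pr(\|\sum_j\xi_j\|^2\ge x)\le2e^{-x/(2B)}$. Integration gives

$$\mathbb E\exp\Big(\frac1{4B}\Big\|\sum_j\xi_j\Big\|^2\Big)\le3.\tag{8}$$

### Appendix I: Bound for non-coherent channels

Let $\mathcal E_i$ be the expected energy of round $i$, and let $\epsilon=1/16$. Before each round, a genie gives the receiver an interval containing $\theta$ whose undecided sensors carry little energy. We bound the information supplied by the genie, and then that supplied by those sensors.

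*The intervals.* Define the weights $w_{0j}=0$ and $w_{ij}=2w_{i-1,j}+b_{ij}$, and let $\mathcal A_0=\{1,\dots,M\}$. Let $m_i$ be the median of $\theta$ given $(G,Y^{i-1})$. Define recursively

$$\psi_i(x)=\sum_{j\in\mathcal A_{i-1}}w_{ij}\big(\beta_j(x)-\beta_j(m_i)\big),\qquad L_i=\lfloor\psi_i(\theta)/\epsilon\rfloor,$$

$$J_i=\{x\in J_{i-1}:\lfloor\psi_i(x)/\epsilon\rfloor=L_i\}.$$

Since $\psi_i$ is nondecreasing, $J_i$ is an interval. Let $\mathcal A_i\subseteq\mathcal A_{i-1}$ be the set of sensors undecided on it. There are two points of $J_i$ between which all their bits change, so

$$\sum_{j\in\mathcal A_i}w_{ij}\le\epsilon.\tag{9}$$

Condition on $(G,Y^{i-1})$, and let $p$ be the conditional probability that $\beta_j(\theta)=1$. By the choice of the median, $\beta_j(\theta)\ne\beta_j(m_i)$ with probability $\min(p,1-p)$. The conditional energy of sensor $j$ is at least $\min(p,1-p)\,b_{ij}$. With (9) for round $i-1$, this yields $\mathbb E|\psi_i(\theta)|\le2\epsilon+\mathcal E_i$.

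Adding an independent $\mathcal U[0,1)$ variable to $L_i$ produces a variable with differential entropy $H(L_i)$ and absolute mean at most $3+16\mathcal E_i$. The Laplace maximum-entropy bound gives

$$H(L_i)\le\ln\big(2e(3+16\mathcal E_i)\big).\tag{10}$$

*The chain rule.* Let $h=(h_1,\dots,h_M)$ and $S_i=\sum_{j\in\mathcal A_i}h_{ij}X_{ij}$. Given $(G,h,Y^{i-1},L^i)$, the signals of all sensors outside $\mathcal A_i$ are known and can be subtracted from $Y_i$, leaving $S_i+Z_i$. Since $h$ is independent of $(\theta,G)$,

$$I(\theta;Y^r|G)\le I(\theta;Y^r,L^r|G,h)\le\sum_iH(L_i)+\sum_i\mathbb E\|S_i\|^2.\tag{11}$$

*The undecided sensors.* Feedback may correlate the inputs with the phases, so (9) does not directly bound $\mathbb E\|S_i\|^2$. We show that nevertheless

$$\sum_i\mathbb E\|S_i\|^2\le r\ln3.\tag{12}$$

Fix $(\theta,G)$. Then $\mathcal A_i$ and all $X_{ij}$ are functions of $Y^{i-1}$. Let $P$ be the true law of $(h,Y^r)$. Let $Q$ be the law obtained with the same functions when the sensors in $\mathcal A_i$ are muted in round $i$:

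$$Y_i=\sum_{j\notin\mathcal A_i}h_{ij}X_{ij}+Z_i .$$

By the chain rule, $\mathsf D(P\|Q)=\Sigma$, where $\Sigma=\sum_i\mathbb E_P\|S_i\|^2\le rM\epsilon<\infty$.

Put $\mathcal A_{r+1}=\emptyset$ and $\mathcal G_l=\mathcal A_l\setminus\mathcal A_{l+1}$. For $1\le i\le l\le r$, define

$$S_{il}=\sum_{j\in\mathcal G_l}h_{ij}X_{ij},\qquad R_l=\sum_{i\le l}2^{l-i}\|S_{il}\|^2 .$$

Since $S_i=\sum_{l\ge i}S_{il}$, the Cauchy–Schwarz inequality gives $\sum_i\|S_i\|^2\le2\sum_lR_l$. Moreover,

$$R_l=\Big\|\sum_{j\in\mathcal G_l}\xi_{lj}\Big\|^2,\qquad \xi_{lj}=\big(2^{(l-i)/2}h_{ij}X_{ij}\big)_{i\le l},\qquad\|\xi_{lj}\|^2\le w_{lj}.$$

Under $Q$, a sensor in $\mathcal A_l$ has been muted in all of the rounds $1,\dots,l$. We may therefore postpone drawing its entire phase sequence until it leaves the sets $\mathcal A_l$.

Let $\mathcal F_l$ be generated by $Y^l$ and $(h_j)_{j\notin\mathcal A_l}$. It determines $\mathcal G_l$, the inputs up to round $l$, and $R_1,\dots,R_{l-1}$. Given $\mathcal F_l$, the vectors $\xi_{lj}$ for $j\in\mathcal G_l$ are independent with mean zero. By (8) and (9), $\mathbb E_Q[e^{4R_l}|\mathcal F_l]\le3$. Iterating,

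$$\mathbb E_Q\exp\Big(2\sum_i\|S_i\|^2\Big)\le\mathbb E_Q\exp\Big(4\sum_lR_l\Big)\le3^r .$$

The Donsker–Varadhan inequality now gives $2\Sigma\le\Sigma+r\ln3$. Averaging over $(\theta,G)$ proves (12).

*The distortion.* By (10)–(12) and concavity,

$$I(\theta;Y^r|G)\le\sum_i\ln\big(6e(3+16\mathcal E_i)\big)\le r\ln(49+261\,\mathcal E/r).$$

The Gaussian maximum-entropy bound gives $\mathbb E(\theta-\hat\theta)^2\ge\ell^2e^{-2I(\theta;Y^r|G)}/(2\pi e)$. With (2), this is (3).

On the asynchronous channel, the phases of a round are independent of its inputs. Hence also $I(\theta;Y^r|G)\le\sum_i\mathbb E\|\sum_jh_{ij}X_{ij}\|^2\le\mathcal E$. Bound (4) follows because $\min\{e^x,49+261x\}\le1+310x$ for $x\ge0$. ∎

### Appendix II: Bound for the coherent channel

Rescale $J_0$ to $(0,1]$, and put $\Gamma=1+10M\mathcal E$. By (2), it suffices to show that the rescaled mean squared error $\Delta$ is at least an absolute constant times $\Gamma^{-2+2^{1-r}}$.

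*The case $\Gamma^{2^{-r}}\ge4$.* Set $B=\Gamma/M$ and $\epsilon_i^2=2^{i-r}/100$. Given $(G,Y^{i-1})$, the signal and the energy of round $i$ at parameter value $x$ are

$$S_i(x)=\sum_jx_{ij}(\beta_j(x)),\qquad e_i(x)=\sum_j\|x_{ij}(\beta_j(x))\|^2 .$$

We construct nested intervals $J_i$ containing $\theta$, and write $n_i$ for the number of sensors undecided on $J_i$.

Let $J'$ be the convex hull of $\{x\in J_{i-1}:e_i(x)\le B\}$. The bits undecided on $J'$ all change between two points of that set. Summing over these sensors, we obtain

$$\sum_j b_{ij}\le2B,\qquad\text{and hence}\qquad\sum_j\|x_{ij}(1)-x_{ij}(0)\|\le2\sqrt{Bn_{i-1}} .$$

By quantizing the cumulative length of the path $S_i(x)$, we divide $J'$ into at most $1+2\sqrt{Bn_{i-1}}/\epsilon_i$ intervals, on each of which $S_i$ varies by at most $\epsilon_i$.

If $\theta\in J'$, let $J_i$ be the interval containing it. Otherwise the construction *fails* and stops. Failure implies $e_i(\theta)>B$, so the total energy exceeds $B$. Under the true joint law $P$, this has probability at most $1/10$.

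Let $Q$ be the joint law in which $Y_i=S_i(\text{midpoint of }J_i)+Z_i$ until failure, and the true channel is used from then on. Then $\mathsf D(P\|Q)\le\sum_i\epsilon_i^2\le1/50$, so the total variation distance is at most $1/10$. Under $Q$, in the absence of failure, $\theta$ is uniform on $J_i$ given $(G,J_1,\dots,J_i,Y^i)$.

Set $\zeta_i=1/|J_i|$, with $\zeta_i=n_i=0$ after failure, and let $z_i=\mathbb E_Q\zeta_i$. Each piece $J$ is selected with conditional probability $|J|/|J_{i-1}|$, and each sensor is undecided on at most one piece. Therefore

$$\mathbb E_Q[n_i\zeta_i]\le\mathbb E_Q[n_{i-1}\zeta_{i-1}]\le M .$$

Counting the pieces and applying the Cauchy–Schwarz inequality,

$$z_i\le z_{i-1}+\frac{2\sqrt B}{\epsilon_i}\,\mathbb E_Q\big[\sqrt{n_{i-1}}\,\zeta_{i-1}\big]\le z_{i-1}+20\cdot2^{(r-i)/2}\sqrt{\Gamma z_{i-1}} .\tag{13}$$

Starting from $z_0=1$, induction gives

$$z_i\le3200\cdot2^{r-i}\,\Gamma^{1-2^{-i}} .$$

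Indeed, each of the two terms on the right of (13) is at most half of this value, the first because $\Gamma^{-2^{-i}}\le1/4$.

For any estimator and any $\delta>0$, it follows that

$$P(|\hat\theta-\theta|\le\delta)\le\tfrac1{10}+\tfrac1{10}+2\delta z_r .$$

Taking $\delta=\Gamma^{-1+2^{-r}}/32000$ gives $\Delta\ge\frac35\delta^2$.

*The case $\Gamma^{2^{-r}}<4$.* It is now enough to prove $\Delta\ge\Gamma^{-2}/256$. Let $\delta=1/(4\Gamma)$. Given $G$ and $\theta=x$, write $P_x$ for the output law, $e(x)$ for the expected total energy and $\Delta(x)$ for the mean squared error.

Let $n(x)$ count the sensors whose bits differ at $x$ and $x+\delta$, so that $\int n(x)\,dx\le M\delta$. Muting these sensors gives the same output law $Q_x$ at both parameter values. By the chain rule and Cauchy–Schwarz,

$$\mathsf D(P_x\|Q_x)\le n(x)e(x),\qquad\mathsf D(P_{x+\delta}\|Q_x)\le n(x)e(x+\delta).$$

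Pinsker's inequality and another application of Cauchy–Schwarz give

$$\mathbb E_G\int_0^{1-\delta}\mathrm{TV}(P_x,P_{x+\delta})\,dx\le\sqrt{2M\mathcal E\delta}<\tfrac14 .$$

We integrate the two-point bound $\Delta(x)+\Delta(x+\delta)\ge\frac{\delta^2}4\big(1-\mathrm{TV}(P_x,P_{x+\delta})\big)$ and average over $G$. The result is $2\Delta\ge\delta^2/8$, as required. ∎

### Appendix III: Distortion and average energy of one round

Condition on $\theta$ and on the earlier rounds. The observation noises and phases of the $n$ sensors retain their original law. Each sensor transmits with probability at most $|s'-\theta|\le|s-\theta|+1/k$, which proves the energy bound.

A bin without pulses is marked with probability $e^{-9}<1/256$. Now consider a bin with at least $\nu/2$ pulses. On the coherent channel, its noiseless signal has modulus at least $6$.

On a non-coherent channel, condition on all phases in the bin but one. The signal is then uniform on a circle of radius $\sqrt a$. A disc of radius $\varrho<\sqrt a$ contains at most a fraction

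$$\pi^{-1}\arcsin(\varrho/\sqrt a)\le\varrho/(2\sqrt a)\tag{14}$$

of that circle. Thus the signal has modulus at most $6$ with probability at most $1/256$. In both cases, the bin is left unmarked with probability at most $1/128$.

Let $t^*$ be the grid point nearest to $\theta$. Call a bin *wrong* if its mark disagrees with $O(t^*)$. Call it *regular* if its interior contains neither $\theta$ nor $\theta+1$. A regular bin outside $O(t^*)$ receives no pulse. A regular bin $b\in O(t^*)$ receives $N_b\sim\mathrm{Bin}(n,1/k)$ pulses, and Chebyshev's inequality gives $\Pr(N_b<\nu/2)\le4/\nu\le1/128$.

Given the observations, the marks are independent, since different bins involve different sensors and noise samples. Multinomial counts are negatively associated [14]. In particular, $\mathbb E\prod_bf(N_b)\le\prod_b\mathbb Ef(N_b)$ for nonnegative nonincreasing $f$. Taking $f(N)=\frac1{128}+\mathbf 1\{N<\nu/2\}$ shows that, for every set $\mathcal B$ of regular bins,

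$$\Pr(\text{all bins of }\mathcal B\text{ are wrong})\le64^{-|\mathcal B|}.\tag{15}$$

For $t\in\mathbb T$, let $d(t)=|O(t)\,\triangle\,O(t^*)|$. We claim that

$$d(t)\ge k\min\{|t-t^*|,1\}\ge k|t-t^*|/\lceil A\rceil .$$

If $t$ and $t^*$ are on the same side of $s'$, the unit window farther from $s'$ has a part of length $\min\{|t-t^*|,1\}$ outside both other windows. If they are on opposite sides, the two patterns are disjoint and have lengths $\min\{|t-s'|,1\}$ and $\min\{|t^*-s'|,1\}$. The claim follows in either case.

The receiver can select $t$ only if at least half of these $d(t)$ bins are wrong, and at most two of them are irregular. By (15),

$$\Pr(\hat\theta=t)\le2^{d(t)}\,64^{2-d(t)/2}=4096\cdot4^{-d(t)} .$$

Summing over the grid gives $\mathbb E(\hat\theta-\theta)^4\le Ck^{-4}$. ∎

### Appendix IV: The modified last round

Choose $\gamma\in(0,\frac12)$ with $(1-2\gamma)^{-2}<\lambda$. Let $T\ge1$ be a large constant, to be fixed below. Here $C$ may depend on $\gamma$, but not on $T$.

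A second group of $\lfloor\gamma M\rfloor$ sensors runs the round of Section IV with $k=\lfloor\gamma M/512\rfloor$. This costs at most $CM\sigma$ and gives an estimate $\tilde\theta$ with $\mathbb E(\tilde\theta-\theta)^4\le CM^{-4}$.

In the same round, the remaining $n\ge(1-2\gamma)M$ sensors use further dimensions, indexed by bins of width $1/(TM)$. Those with

$$V_j\notin[s+T^2\sigma,\;s+1-T^2\sigma]$$

send the amplitude $\sqrt{a'}$ in their bin. The expected energy is at most $a'M(1+2T^2)\sigma$. A bin is marked if its output exceeds $\tau$ in modulus.

The receiver considers two windows of half-width $T/M$, centred at $\tilde\theta$ and $\tilde\theta+1$. Let $v^-$ be the centre of the lowest marked bin meeting the first window. Let $v^+$ be the centre of the highest marked bin meeting the second. The output is $\hat\theta=(v^-+v^+-1)/2$, or $\tilde\theta$ if either bin is missing. In every case, $|\hat\theta-\tilde\theta|\le(T+1)/M$.

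Let $V^-$ and $V^+$ be the extreme observations of the $n$ sensors. The midrange estimate $\theta^\circ=(V^-+V^+-1)/2$ has mean squared error $1/(2(n+1)(n+2))$. We have $|\hat\theta-\theta^\circ|\le1/(TM)$ unless one of three events occurs.

1. One of $V^\pm$ lies outside its window. Both $V^--\tilde\theta$ and $V^+-1-\tilde\theta$ have fourth moment at most $CM^{-4}$, so this has probability at most $CT^{-4}$.
2. One of the two extreme sensors is silent. Both $V^--s$ and $V^+-1-s$ have second moment at most $C\sigma^2$, so this has probability at most $CT^{-4}$.
3. A bin without pulses that meets a window is marked, or an extreme sensor transmits but its bin is unmarked. By (14), for $\sqrt{a'}>2\tau$ this has probability at most $(4T^2+6)e^{-\tau^2}+2\tau/\sqrt{a'}$. We choose $\tau$ and then $a'$, depending only on $T$, to make it at most $T^{-4}$.

Let $F$ be the union of these events. The triangle and Hölder inequalities give

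$$\begin{aligned}M\|\hat\theta-\theta\|_2&\le M\|\theta^\circ-\theta\|_2+\frac1T+M\|\tilde\theta-\theta\|_4\Pr(F)^{1/4}+(T+1)\Pr(F)^{1/2}\\&\le\frac1{\sqrt2\,(1-2\gamma)}+\frac CT .\end{aligned}$$

For large $T$, the right side is strictly below $\sqrt{\lambda/2}$. Lemma 2 now follows from (1). ∎

### Appendix V: Static phases and unlimited rounds

*Lower bound.* Let a protocol have mean squared error $\Delta$ for $\theta$, and put $B=1+2\mathcal E$. Mute all sensors from the first round in which the cumulative energy would exceed $B$. This changes the run with probability at most $1/2$.

In the modified system, the complete input sequences $X_j$ are causal functions of $(V,\omega,Y)$, where $V=(V_1,\dots,V_M)$. They always satisfy $\sum_j\|X_j\|^2\le B$. By independence of the phases,

$$I(h;Y|V,\omega)\le\sum_jI\big(h_j;Y\,\big|\,V,\omega,(h_l)_{l\ne j}\big)\le\sum_j\mathbb E\|X_j\|^2\le B .$$

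Inequality (8) applies to $\sum_jh_jX_j$ under the product of the laws of $h$ and $(V,\omega,Y)$. The Donsker–Varadhan inequality then gives

$$I(\theta;\hat\theta)\le\mathbb E\Big\|\sum_jh_jX_j\Big\|^2\le4B(B+\ln3).$$

In the modified system, $|\hat\theta-\theta|\le2\sqrt\Delta$ with probability at least $\frac34-\frac12=\frac14$. If $\theta$ and $\hat\theta$ were independent, this probability would be at most $4\sqrt\Delta/A$. By data processing,

$$I(\theta;\hat\theta)\ge\tfrac14\ln\frac A{4\sqrt\Delta}-\ln2 .$$

Hence $\Delta=O(M^{-2})$ forces $\mathcal E\ge c\sqrt{\ln M}$ for large $M$.

*Upper bound.* We combine ordered transmission [15] with feedback beamforming [16]. Take $n=\lfloor\gamma M\rfloor$ sensors, and set $k=\lfloor n/(C_3\sqrt{\ln M})\rfloor$ and $\nu=n/k$. The bins of width $1/k$ covering $[0,A+1]$ are tested in increasing order, with two rounds for each test.

In the first round, every sensor whose observation lies in the bin sends a unit pilot in its own dimension, and learns the output $y_j=h_j+z_j$. In the second, these sensors send $\bar y_j/|y_j|$ in one common dimension.

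If there are $N$ such sensors, the real part of the common output is $\mathcal N(0,\frac12)$ noise plus a sum of $N$ i.i.d. variables in $[-1,1]$. Their mean is $\mu=\mathbb E\cos\arg(1+z_1)>0$. The receiver marks the bin if this real part exceeds $\mu\nu/4$. The scan stops at the first marked bin, and $s$ is its left endpoint. If no bin is marked, $s=0$.

For the analysis, imagine that every bin is tested. An empty bin is marked with probability at most $e^{-\mu^2\nu^2/16}\le M^{-3}$, provided that $C_3$ is large. For large $M$, Chebyshev's inequality shows that a bin with $N\ge\nu/2$ is missed with probability at most $1/128$.

At least $k-1$ bins lie wholly in $[\theta,\theta+1)$. As in (15), the first $d$ of them are all missed with probability at most $64^{-d}$. Therefore

$$\mathbb E(s-\theta)^2\le Ck^{-2}+(A+1)^2\big(AkM^{-3}+64^{1-k}\big)\le Ck^{-2}.$$

The scan reaches the $d$th bin meeting $[\theta,\theta+1)$ with probability at most $64^{2-d}$. Testing this bin costs twice its count, and the count has second moment at most $\nu^2+\nu$. By Cauchy–Schwarz, the expected energy of the scan is $O(\nu)$.

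Finally, Lemma 2 with $\sigma=C/k$ attains $\lambda D_c(M)$ at a further cost of $O(M/k)$. Both costs are $O(\sqrt{\ln M})$. ∎
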